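# Cutoff for the subtree prune and regraft Markov chain on rooted phylogenetic trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subtree prune and regraft (SPR) moves are a standard way of exploring the space of phylogenetic trees. Spade, Herbei and Kubatko studied an SPR chain on rooted binary trees with $n$ labelled leaves, whose stationary distribution is uniform, and bounded its relaxation time by $O(n^{5/2})$. We determine the mixing time of this chain to first order. From every starting tree, the total variation distance to stationarity falls from near one to near zero after $(1+o(1))\,n\log n/\varphi$ steps, where $\varphi$ is the golden ratio.

*Keywords:* Markov chains; Phylogenetic trees; Mixing time; Cutoff

## 1. Introduction

The evolutionary history of $n$ species is usually summarized by a rooted binary tree with the species at its leaves. There are far too many such trees to list, so statistical methods explore them with Markov chains that make one rearrangement at a time. A standard rearrangement is the SPR move, which detaches a subtree and attaches it elsewhere. Even when the target distribution is uniform, it has not been known how many of these moves are needed to forget the starting tree.

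Chains that move only leaves are better understood. Aldous (2000) introduces such a chain, Schweinsberg (2002) shows that its relaxation time is $O(n^2)$, and Féray and Teyssier (2026) show that its mixing time has order $n^2$. Diaconis and Holmes (2002) prove an abrupt convergence to stationarity, or *cutoff*, for a different walk, defined by encoding trees as perfect matchings.

For SPR moves, Evans and Winter (2006) construct a continuum process, and Whidden and Matsen (2017) study the curvature of the SPR graph. Spade et al. (2014) define the chain considered here and bound its relaxation time by $O(n^{5/2})$. This gives $O(n^{7/2}\log n)$ for the mixing time, the best published bound we know of. Féray and Teyssier (2026) raise the problem of finding the precise mixing behaviour of SPR dynamics.

Here we prove that the chain of Spade et al. has cutoff at $n\log n/\varphi$, where $\varphi=(1+\sqrt5)/2$. The constant comes from the paths that join nearby leaves. In units of $2n-2$ steps, a path with $k$ edges is cut at rate $k$, lengthened at rate $k$ and shortened at rate $k-2$. Its survival probability therefore decays like $e^{-2\varphi t}$, and the chain cannot mix until the last of order $n$ such paths has gone.

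Most of the work is to show that nothing else lasts longer. Section 4 obtains the rate $2\varphi$ for an auxiliary chain that ignores ancestry, a relative of the random-to-random shuffle (Bernstein and Nestoridi, 2019). Section 5 controls the error made by ignoring ancestry, and brings the relative entropy down to a power of $\log n$. Section 6 removes the remaining entropy.

We borrow set-valued duality from Diaconis and Fill (1990), the lower bound method from Wilson (2004), and path comparison from Diaconis and Saloff-Coste (1993). We use the Lipschitz regularity of log-densities as in Salez (2024), and the martingale approach to entropy inequalities of Lee and Yau (1998) and Gao and Quastel (2003).

## 2. Background and notation

Let $\mathsf T_n$ be the set of rooted binary trees with leaves $1,\dots,n$, and put $N=2n-2$. A step of the chain deletes one of the $N$ edges uniformly at random and suppresses its upper endpoint. Each of the two resulting trees is given an edge above its root, so that together they have $N$ edges. One of these edges is chosen uniformly, and the other tree is attached to it. The transition matrix $\mathbf P$ is symmetric, and the stationary distribution $\pi$ is uniform. Let $\tau_{\rm mix}(\epsilon)$ be the least $m$ with $\max_x\|\mathbf P^m(x,\cdot)-\pi\|_{TV}<\epsilon$.

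**Theorem 1.** *Let $m_n=n\log n/\varphi$.*

(i) *For every $\epsilon>0$, $\ \max_x\|\mathbf P^{\lceil(1+\epsilon)m_n\rceil}(x,\cdot)-\pi\|_{TV}\to0$.*

(ii) *There is a constant $C$ such that, for every $b>0$,*
$$\liminf_{n\to\infty}\ \min_x\|\mathbf P^{\lfloor m_n-bn\rfloor}(x,\cdot)-\pi\|_{TV}\ge1-Ce^{-\varphi b}.$$

*In particular, $\tau_{\rm mix}(\epsilon)=(1+o(1))\,n\log n/\varphi$ for every $\epsilon\in(0,1)$.*

Throughout, $n$ is large, and $C,c$ are positive constants that may change from line to line. We put $\xi=\varphi^{-2}$, so that $\xi+\xi^{-1}=3$ and $\xi^{-1}-1=\varphi$. We write ${\rm KL}(\mu)$ for relative entropy with respect to $\pi$, and we use the entropy inequality $\mu(Z)\le{\rm KL}(\mu)+\log\pi(e^Z)$.

### 2.1. Slots and links

Label the internal nodes, and give each of them two *slots*. A *link* $s\to u$ says that the node $u=T(s)$ is the child in slot $s$. We write $v$ for the node of $s$, $\bar s$ for its other slot, and $S_s$ for the set of nodes in the subtree rooted at $T(s)$. A function is *invariant* if it is unchanged by relabelling internal nodes and by interchanging the two slots of a node. Measures on $\mathsf T_n$ are lifted to labelled trees so as to have invariant densities.

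The tree $T^{s,z}$ is obtained by *ringing* the slot $s$ with a *target* $z\ne v$, as follows. Delete the link of $s$. *Contract* $v$, replacing $s'\to v$ and $\bar s\to w$ by $s'\to w$. *Insert* $v$ above $z$, replacing $s''\to z$ by $s''\to v$ and $\bar s\to z$. Links above roots are omitted in both operations. Finally, link $s$ to the root of the tree that does not contain $z$.

A step of the chain chooses $s$ and $z$ uniformly. For fixed $s$, the sets $\{T^{s,z}:z\neq v\}$ partition the labelled trees into *$s$-classes* of size $N$. In continuous time, each slot rings at rate one. The generator is $\mathcal L=N(\mathbf P-I)$, and $H_t=e^{t\mathcal L}$.

### 2.2. Patterns

A *pattern* is a set of links, no two of which share a slot or a child. A slot is *filled* if it has a link and *open* otherwise. The components of an acyclic pattern $K$, including isolated nodes, are its *pieces*. If $K$ has $m$ open slots, it has $m+1$ pieces.

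By the cycle lemma (see Pitman, 2006, Chapter 6), depth-first listing is a bijection from the trees containing $K$ to the $m!$ cyclic orders of its pieces. Hence, under $\pi$ conditioned on $K$, each link from an open slot to the root of another piece has probability $1/m$.

Let $s$ be an open slot of $K$, let $u_0$ be the root of its piece, and let $u\ne u'$ be roots of other pieces. We define a map $\Phi$ on acyclic patterns containing $K+(s\to u)$. For this purpose, give each root an imaginary parent slot.

* If neither of $u,u'$ is an ancestor of the other, exchange their parent slots. This is a *swap*.
* If $u'$ is an ancestor of $u$, there are links $s_1\to u'$, $s_2\to u_0$, $s\to u$ in this order on a descending path. Replace them by $s_1\to u_0$, $s\to u'$, $s_2\to u$. This *upward slide* turns $A[X[Y[B]]]$ into $A[Y[X[B]]]$, where the three links separate the parts $A,X,Y,B$.
* If $u'$ is a descendant of $u$, apply the inverse of the upward slide with $u,u'$ interchanged.

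Then $\Phi$ is a bijection onto the acyclic patterns containing $K+(s\to u')$, and it preserves the set of open slots. For $u=u'$ it is the identity.

**Lemma 1.** *On trees, $\Phi$ can be carried out with at most three SPR moves. Consequently, trees that differ in $k$ links are at SPR distance at most $3k$.*

**Proof.** For a swap, $T^{s,u'}$ and $(\Phi T)^{s,u}$ are the same element of $\mathsf T_n$. For a slide, let $Y^\circ$ be $Y$ with the node of $s$ suppressed. Ringing $s,\bar s,s$ in turn gives
$$A[X[Y[B]]]\to A[X[(Y^\circ,B)]]\to A[(Y^\circ,X[B])]\to A[Y[X[B]]].\tag{1}$$
For the last assertion, let $K$ be the set of common links and correct one link at a time. $\square$

When $A$ is empty we speak of a *root slide*. Defining $X^\circ$ in the same way, two moves then suffice:
$$X[Y[B]]\to Y[(X^\circ,B)]\to Y[X[B]].\tag{2}$$

### 2.3. The shape of a uniform tree

Without labels, a uniform tree is a critical binary Galton–Watson tree conditioned on an event of probability at least $n^{-C}$. In the unconditioned tree, let each internal node independently open one random slot with probability $\alpha\le1/2$. The pieces are then independent Galton–Watson trees with offspring probabilities $\frac12,\frac\alpha2,\frac{1-\alpha}2$. The Otter–Dwass formula and exponential tilting give
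$$\Pr(\text{a piece has }k\text{ nodes})\le Ck^{-3/2}e^{-c\alpha^2k}.\tag{3}$$

**Lemma 2.** (i) *Let $L$ be the number of nodes on the ancestral lines of at most $j$ given leaves. Then $\pi(e^{cL^2/n})\le ne^{Cj}$.*

(ii) *Fix $\epsilon>0$. With $\pi$-probability at least $1-\exp(-n^c)$, the height is at most $n^{1/2+\epsilon}$, and for all $d\ge1$ every node has at most $n^\epsilon d^2$ descendants within distance $d$.*

**Proof.** We may assume that there are exactly $j<n$ leaves. Then $L=2j-1+h$, where $h$ subtrees hang off their ancestral lines. With $r=n-j$, the cycle lemma shows that the probability of $h$ is proportional to
$$\binom{h+2j-2}{h}\frac{h\,(2r-h-1)!}{(r-h)!\,2^{r-h}}.$$
The ratio of consecutive terms is at most $\exp(2j/h-(h-1)/2n)$. This is at most $e^{-h/4n}$ for $h\ge C\sqrt{nj}$, which proves (i). The case $j=1$ gives the height bound.

For the remaining claim, take $\alpha=1/2d$. Each descendant within distance $d$ of a node is in its piece with probability at least $1/2$. With probability at least $1/3$, a quarter of them are. Now apply (3) and a union bound. $\square$

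## 3. The lower bound

**Proof of Theorem 1(ii).** Suppose that $x$ has $a$ cherries, that is, pairs of sibling leaves. It has $n-2a$ nodes with exactly one leaf child, and these form at most $2a-1$ vertical chains. Pairing adjacent nodes in the chains and adding the cherries, we obtain at least $n/4$ node-disjoint paths between leaves, each of length at most three.

Follow these paths as the chain runs, discarding a path when one of its own slots rings. The surviving paths stay disjoint. Let $Y_m$ be the sum of $\xi^{\rm length}$ over the survivors at step $m$.

A path of length $k$ has $k$ slots that discard it, $k-2$ side slots that shorten it, and $k$ targets that lengthen it. The mean change of its weight is
$$\frac{\xi^k}N\Big[-k+(k-2)(\xi^{-1}-1)+k(\xi-1)\Big]+O\Big(\frac{k^2\xi^k}{N^2}\Big)=-\frac{2\varphi}N\xi^k+O(N^{-2}).$$
A step affects at most two paths. So $Y_{m+1}-Y_m$ has conditional mean $-2\varphi Y_m/N+O(1/N)$ and conditional second moment at most $CY_m/N$. Put $y_m=(1-2\varphi/N)^mY_0$. Summing martingale differences gives
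$$E(Y_m-y_m)^2\le C(y_m+1).$$
At $m=\lfloor m_n-bn\rfloor$ we have $y_m\ge ce^{\varphi b}$.

Let $Z$ be the sum of $\xi^{\rm distance}$ over all the original pairs of leaves, so that $Z\ge Y_m$. Under $\pi$, a leaf is attached to a uniform edge of the tree on the other leaves. At most $2^k$ of these edges put it at distance $k$ from its partner. Since $2\xi<1$, we get $\pi(Z)\le C$. Apply Chebyshev's and Markov's inequalities to the event $\{Z\ge y_m/2\}$. $\square$

## 4. A chain that ignores ancestry

Add an internal node $v_0$ with slots $s_0,\bar s_0$. There are now $M=2n$ slots and $M$ nodes. A *configuration* is any bijection $\sigma$ from slots to nodes, so cycles of links are allowed. A tree $T$ gives a configuration $\hat T$ by linking $s_0$ to the root and $\bar s_0$ to $v_0$.

Let each slot $s$ ring at rate one, with a target $z$ uniform on all $M$ nodes, and apply the move
$$\sigma\mapsto(v\ z)(v\ \sigma(\bar s))\,\sigma.\tag{4}$$
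The transposition $(v\ \sigma(\bar s))$ contracts $v$, and $(v\ z)$ inserts it above $z$. Write $\mathcal A$ for the generator and $Q_t$ for the semigroup.

The move (4) does not increase the transposition distance $d$. Indeed, it preserves the distance of two adjacent configurations that agree at $\bar s$. If they disagree there, their images differ by at most a transposition of $v$ and the two children of $\bar s$. Hence $Q_t$ preserves the class $\mathcal F$ of invariant 1-Lipschitz functions, where invariance now includes relabelling $v_0$.

We pass from configurations to trees by
$$\mathcal CF(T)=\frac1M\sum_{z_0}F\big((v_0\ z_0)\hat T\big).$$

**Proposition 1.** *For every $\lambda<\varphi$ there is $C_\lambda$ such that, for each fixed $t$ and all large $n$, the function $\mathcal CQ_tF$ is $C_\lambda e^{-2\lambda t}$-Lipschitz in SPR distance for every $F\in\mathcal F$.*

### 4.1. Smoothing and duality

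Let $\omega$ be the list of moves up to a time $\theta\le1$, and let $\Gamma_\omega$ be their composition. Let $J$ be the set of slots $s$ with the following properties:

* the node of $s$ rings exactly once, through $s$, and is never a target;
* the target of this ring is a leaf that is the target of no other ring.

**Lemma 3.** *With probability at least $1-Ce^{-c\theta n}$, we have $|J|\ge c\theta n$. For $F\in\mathcal F$,*
$$Q_\theta F=E\,h_\omega,\qquad h_\omega(\sigma)=\operatorname*{avg}_{\tau\in{\rm Sym}(J)}F(\Gamma_\omega(\sigma)\tau).$$
*Each $h_\omega$ is 1-Lipschitz and depends only on the restriction of $\sigma$ to the slots outside $J$.*

**Proof.** The mean of $|J|$ is of order $\theta n$, and changing one move changes $|J|$ by $O(1)$. The first claim follows by bounded differences.

Write $(s_i,z_i)$ for the moves that define $J$, and $v_i$ for their nodes. The transposition $(v_i\ z_i)$ commutes with every later move. Thus $\Gamma_\omega(\sigma)=\prod_i(v_i\ z_i)\,\sigma'$, where $\sigma'$ contains the loops $\bar s_i\to v_i$ and does not depend on the $z_i$.

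Permuting the $z_i$ preserves both $J$ and the law of $\omega$. After relabelling the $v_i$, it amounts to permuting the children of the slots $s_i$. This proves the formula. Finally, no move contracts through a slot of $J$, so $\Gamma_\omega(\sigma\tau)=\Gamma_\omega(\sigma)\tau$ for $\tau\in{\rm Sym}(J)$. $\square$

In this section, patterns use all $M$ slots and may contain cycles. A move $(s,z)$ acts on a pattern as follows. Delete the parent link of $v$ and the link of $\bar s$. If both were present and distinct, add the merged link. Then, if $z$ has a parent link, insert $v$ on it; otherwise do nothing. This defines a process $K_t$.

Let $\nu_K$ be the uniform law on configurations containing $K$. Contraction sends $\nu_K$ to the uniform law given the contracted pattern. Insertion above a uniformly chosen parentless node, possibly $v$ itself, is a bijection onto the configurations that contain this pattern. Insertion on a link of the pattern is also a bijection. Therefore $\nu_{K_0}Q_t=E\,\nu_{K_t}$.

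For a filled slot $a$, called the *mark*, let $K-a$ be $K$ without the link of $a$, and put
$$\nabla_t(K,a)=\nu_K(Q_tF)-\nu_{K-a}(Q_tF).$$
One transposition couples the two measures, so $|\nabla_t|\le1$.

During a move the mark stays in its slot, unless that slot is $\bar s$, in which case it passes to the merged link. The mark *dies* if its link is deleted without being merged. We then set $\nabla=0$.

### 4.2. Two properties of the pattern process

Let $B(K)$ count the open slots whose node has a parent, and put $W(K)=|K|-B(K)/4$. Then $|K|/2\le W(K)\le|K|$.

Follow parent links upward from the node of a slot $a$. If this path runs into a cycle, let $\rho(K,a)$ be the number of distinct nodes on it. Otherwise let $\rho(K,a)=\infty$. Call $(K,a)$ *$k$-clean* if $\rho(K,a)\ge k$ and at most $M/k$ slots have $\rho<k$.

For the rest of this section, $o(1)$ refers to the limit $n\to\infty$ followed by $k\to\infty$, uniformly over $k$-clean initial states and bounded times.

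**Lemma 4.** (i) *With probability $1-o(1)$, the process $W(K_t)/M$ stays below $y(t)+o(1)$, where $y'=-y(1-y)/5$ and $y(0)=W(K_0)/M$.*

(ii) *Fix $k'$. With probability $1-o(1)$, the state at time $t$ is $k'$-clean or the mark has died. This also holds for configurations evolving by (4).*

**Proof.** (i) Put $\beta=|K|/M$. Contractions remove links at rate $|K|+B$, and insertions add them at rate $|K|+O(1)$.

A slot leaves the count $B$ only when its node rings or loses its parent, which happens at rate at most three. An open slot enters the count when it rings and its target has a parent. So $B$ has drift at least $M\beta(1-\beta)-3B-O(1)$, and $W$ has drift at most $-M\beta(1-\beta)/4+O(1)$.

Now use $\beta\ge W/M$ and $1-\beta\ge\frac45(1-W/M)$. The jumps are bounded, so the martingale part of $W$ is $O(\sqrt M)$ in $L^2$.

(ii) A contraction creates no cycle. It shortens a cycle by at most one, and only when a node of the cycle rings. Thus the length of a cycle dominates a linear death process with rate two per individual. Such a process does not come down from infinity in finite time.

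An insertion creates a cycle of length at most $j$ for at most $2^j$ targets. Hence, for each fixed $j$, the expected number of cycles shorter than $j$ is $o(M)$. The same then holds for the number of slots with $\rho<j$.

The value of $\rho$ at the mark also dominates a linear death process, except when a slot on its upward path rings. In that case the path continues upward from the target. For fixed $j$, this can make $\rho$ jump below $j$ only if the ring is among the first $j$ nodes, and then only with probability $o(1)$. So, with probability $1-o(1)$, $\rho$ dominates a death process started from $j$. Let $j\to\infty$. $\square$

Fix a small $p>0$. Call a $k$-clean state *sparse* if $W\le(p+1/k)M$. Started from such a state, $|K_t|\le3pM$ throughout any bounded time, with probability $1-o(1)$. A *fork* is a node with both slots filled.

**Lemma 5.** *Let $0<\lambda<\varphi$. From a sparse state, the probability that a given node has not rung by time $h$ and is a fork at that time is at most $Ce^{-2\lambda h}+Cp+o(1)$, where $C$ depends only on $\lambda$.*

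**Proof.** An open slot stays open until its node rings, so the node must be a fork throughout. From each of its slots, follow links downward through nodes with exactly one filled slot. Call this path an *arm*. The arm is *closed* if it ends at a leaf or a fork. It is killed when its first slot rings or becomes open.

Give a closed arm with $j$ links the weight $w=\xi^j$, and give other arms $w=0$. For a closed arm, contraction sets $w$ to zero for $j$ slots and shortens the arm for $j-1$ slots. No other contraction increases $w$, for either kind of arm.

Isolated nodes are inserted on the arm at rate $j(1-O(p))$, and each lengthens it by one. At most $4|K|$ slots belong to other nodes. For each of these, insertion increases $w$ by at most $M^{-1}\sum_i\xi^i$ on average. The drift of $w$ is therefore at most
$$w\big[-j+(j-1)(\xi^{-1}-1)+j(\xi-1)\big]+Cp=-\varphi w+Cp.$$

Every arm is killed at rate one by its first slot. Unless it is closed with $j=1$, it is also killed at rate at least one by a ring of the next node.

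Put $V=1+w/(\xi(\varphi-\lambda))$ while the arm lives, and $V=0$ afterwards. Since $\lambda<2$, the drift of $V$ is at most $-\lambda V+Cp$. A contraction that kills neither arm changes at most one of them, and the killing slots counted for the two arms are distinct. The same calculation thus bounds the drift of the product $V_1V_2$ by $-2\lambda V_1V_2+Cp$. The lemma follows. $\square$

### 4.3. Proof of Proposition 1

Let $G(t)=\lim_k\limsup_n\sup|\nabla_t(K,a)|$, where the supremum is over $F\in\mathcal F$ and sparse $k$-clean states. Then $G$ is nonincreasing and at most one.

*Step 1: loose links.* Call a link $a\to u$ *loose* if the node of $a$ has no other link. Since $u$ must have some parent in a configuration,
$$\sum_{a'\text{ open in }K-a}\nabla_t\big(K-a+(a'\to u),\,a'\big)=0.$$
If $a'$ belongs to an isolated node other than $u$, its term equals $\nabla_t(K,a)$ by invariance. There are at most $4|K|+2$ other terms. All but $o(M)$ of them come from $(k/2)$-clean states. So a loose link in a sparse state satisfies
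$$|\nabla_t(K,a)|\le CpG(t)+o(1).\tag{5}$$

*Step 2: following the mark.* Apply the same move to $K$ and $K-a$. The results differ only in the marked link, unless $v$ is inserted on that link. In that case they also differ in $\bar s\to z$.

Such insertions occur at rate at most one. After the marked link has been removed, the link $\bar s\to z$ is loose, except for the fraction $O(p)$ of slots $s$ that are filled. Duhamel's formula and (5) give
$$|\nabla_{t+h}(K_0,a_0)|\le E|\nabla_t(K_h,a_h)|+ChpG(t)+o(1).\tag{6}$$

*Step 3: the path above the mark.* Let $h\ge1$. Track the first $\lceil10h\rceil$ nodes of the upward path from the mark, or all of them if there are fewer. Also track nodes that are later inserted between tracked nodes, and stop tracking nodes that leave the path. The number of tracked nodes is dominated by a rate-one Yule process.

Call it a *cut* when a tracked node rings through its slot on the path. Except with probability $C_hp+o(1)$, two things hold up to time $h$. Every cut has a parentless target, and every node inserted in the tracked path has its other slot open. In that case, after the first cut, the whole upward path is tracked and ends at a parentless node. Moreover, a tracked fork must be an original node that has not rung.

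Independently, each original node has its first ring before time one and through its path slot with probability $(1-e^{-2})/2>0.4$. Let $\lambda<\lambda'<\varphi$. By Lemma 5, outside an event of probability
$$0.6^{10h}+Che^{-2\lambda'h}+C_hp+o(1),$$
either the mark has died, or its upward path is entirely tracked and has no fork.

In the latter case, remove the links of this path from the top down, in both $K_h$ and $K_h-a_h$, and then remove the marked link. Each link is loose when it is removed. Since $0.6^{10}<e^{-2\varphi}$, (5) and (6) give
$$G(t+h)\le\big(Che^{-2\lambda'h}+C_hp\big)G(t).$$
Choose $h$ large and then $p$ small. It follows that $G(t)\le Ce^{-2\lambda t}$.

*Step 4: starting from trees.* Let $T,T'$ differ by one move. The configurations $(v_0\ z_0)\hat T$ and $(v_0\ z_0)\hat T'$ differ in $O(1)$ slots. Each has a single cycle, whose length tends to infinity in probability when $z_0$ is uniform.

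Run both for unit time with the same moves. They still differ in $O(1)$ slots. In both copies, each of these slots is reached by a mark started at an initially differing slot, so Lemma 4(ii) applies to it. By Lemma 3, we may now open a common set of $cM$ slots. It therefore suffices to bound $\nabla_{t-1}(K,a)$ for clean states with $|K|\le(1-c)M$.

By Lemma 4, both $K$ and $K-a$ become sparse after a time $r$ that depends only on $p$. When run with the same moves, they differ by a set of marks whose number is dominated by a Yule process. Hence $|\nabla_{t-1}(K,a)|\le e^rG(t-1-r)+o(1)$ for $t\ge r+1$. Smaller $t$ are covered by enlarging $C_\lambda$. $\square$

## 5. The cost of ignoring ancestry

Fix a starting tree $x$ and put $\mu_t=\int_0^\infty e^{-a}H_{t+a}(x,\cdot)\,da$. Then
$$\mu_t\mathcal L=\mu_t-H_t(x,\cdot).\tag{7}$$
In particular $\mu_t\mathbf P\le2\mu_t$. Nonzero entries of $\mathbf P$ are at least $N^{-2}$, so $\log\mu_t$ is $C\log n$-Lipschitz in SPR distance.

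Let $\mathsf w(t)$ be the Wasserstein distance from $\mu_t$ to $\pi$ for the SPR distance. Since ${\rm KL}(\mu_t)\le(\mu_t-\pi)(\log\mu_t)$,
$$\Lambda_t:={\rm KL}(\mu_t)+\log n\le C\log n\,(\mathsf w(t)+1).\tag{8}$$

**Proposition 2.** *For every $\epsilon>0$ there is $B$ such that ${\rm KL}(\mu_t)\le(\log n)^B$ at $t=(1+\epsilon)\log n/2\varphi$, uniformly in $x$.*

The two chains behave differently when the target lies in the pruned subtree. The next two lemmas show that the resulting error is sublinear in $\Lambda_t$.

**Lemma 6.** *Let $J$ be a set of $\alpha(n-1)$ slots on distinct nodes, with $0<\alpha\le1/2$. Let $K$ be the tree $T$ with the slots of $J$ opened. Let $g$ be a function on nodes, determined by $K$, with $|g|\le4$ and $\sum_zg(z)=0$. For $y\ge1$, with $\pi$-probability at least $1-n^Ce^{-y}$,*
$$\Big|\sum_{z\in S_s}g(z)\Big|\le C\alpha^{-1}\sqrt{y|S_s|}\qquad\text{for all }s.$$

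**Proof.** Rotate the depth-first list of pieces uniformly at random. Given $K$, the result is a uniform ordering. Without labels, it is a sequence of independent pieces satisfying (3), conditioned on an event of probability at least $n^{-C}$.

Let $n_i$ be the size of the $i$th piece and $g_i$ the sum of $g$ over it. Let $k$ be at most half the number of pieces. Given $K$ and the first $k$ pieces, the mean of $\sum_{i\le k}(g_i-g_{k+i})$ is $\sum_{i\le k}g_i$ times a constant that is at least one. Use Jensen's inequality, and then randomly interchange the pieces $i$ and $k+i$. For $|\zeta|\le c\alpha^2$, this gives
$$E\exp\Big(\zeta\sum_{i\le k}g_i\Big)\le E\prod_{i\le k}\cosh\big(4\zeta(n_i+n_{k+i})\big)\le n^C\exp(C\zeta^2k\alpha^{-3}).$$
Longer intervals are handled by taking complements. So the following statements hold with the required probability:

* the sum over any $k$ consecutive pieces is at most $C(\sqrt{ky/\alpha^3}+y/\alpha^2)$ in absolute value;
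* every piece has at most $Cy/\alpha^2$ nodes;
* every $S_s$ contains at most $C(\alpha|S_s|+y)$ open slots.

The claim is trivial if $|S_s|\le y/\alpha^2$. Otherwise, $S_s$ consists of part of one piece and at most $C\alpha|S_s|$ consecutive pieces, and the claim follows. $\square$

**Lemma 7.** *Let $U(T)=N^{-1}\sum_s\sqrt{|S_s|}$. There is an absolute constant $\kappa\in(0,1)$ such that*
$$\|U\|_{L^2(\mu_t)}\le C\,\Lambda_t^{(1-\kappa)/2}\log n.$$
*The same holds for $\pi$, with $\log n$ in place of $\Lambda_t$.*

**Proof.** Sample $j$ independent uniform leaves. Let $\Sigma$ be the union of their ancestral lines, and put $L_j=|\Sigma|$ and $a_j=E_{\mu_t}L_j^2$. Lemma 2(i) and the entropy inequality give
$$a_j\le Cn(j+\Lambda_t).\tag{9}$$

We improve this for small $j$ by computing the drift of $L_j$. Let $e(z)$ be the number of nodes outside $\Sigma$ on the ancestral line of $z$, including $z$. Rings whose child is outside $\Sigma$ contribute at most $L_j+N^{-1}\sum_ze(z)^2$.

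For the other rings, divide $\Sigma$ into at most $2j$ vertical chains, each ending below at a sampled leaf or a branch point of $\Sigma$. Number the nodes of a chain $1,\dots,l$ from the top. Pruning node $y$ removes $y-1$ nodes from $\Sigma$. Regrafting adds at most $1+e(z)$ nodes, and restores at most $i$ more if the line of $z$ first meets $\Sigma$ at a node $i<y$ of this chain.

Summed over $y$, the loss is $l(l-1)/2$, while at most $i(l-i)\le l^2/4$ nodes are restored. By the Cauchy–Schwarz inequality over the chains,
$$\mathcal LL_j\le-cL_j^2/j+CN+N^{-1}\sum_z\big(L_je(z)+e(z)^2\big).$$

Internal nodes inject into their descendant leaves, and $e$ is nondecreasing along descending paths. So the last term has mean at most $2(a_{j+1}-a_j)$. By (7), the left side has mean at least $-N-1$. Hence $a_j\le Cj(a_{j+1}-a_j+N)$.

The sequence $b_j=a_j+jN$ therefore satisfies $b_{j+1}\ge(1+\kappa/j)b_j$ for some absolute $\kappa\in(0,1)$. Comparing with (9) at $j=\lceil\Lambda_t\rceil$ gives $a_j\le Cnj\Lambda_t^{1-\kappa}$ for every $j$.

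Finally, a node with at least $n/j$ leaves below it belongs to $\Sigma$ with probability at least $1/2$. Thus $U\le C\sum_j(nj)^{-1/2}E[L_j\mid T]$, where $j$ runs over the powers of two up to $2n$. This proves the bound. The proof for $\pi$ is the same, since $\pi\mathcal L=0$. $\square$

**Proof of Proposition 2.** Let $F\in\mathcal F$ and $f=Q_\theta F$. For a slot $s$ of $T$, put
$$\eta_s(z,z_0)=f\big((v_0\ z_0)(v\ z)(v\ T(\bar s))\hat T\big).$$
If $z\notin S_s$, then $f((v_0\ z_0)\widehat{T^{s,z}})=\eta_s(z,z_0)$. If $z\in S_s$, the same quantity equals $\eta_s(z_0,z)$, as one sees by interchanging the labels $v$ and $v_0$. On the other hand, applying (4) to $(v_0\ z_0)\hat T$ gives the value $\eta_s(z,z_0)$ in both cases.

These identities hold for all but a fraction $O(1/n)$ of the pairs $(z,z_0)$. The exceptions, and the rings of $v_0$, contribute $O(1)$ in total. Therefore
$$(\mathcal{LC}-\mathcal{CA})f(T)=O(1)+\frac1N\sum_s\sum_{z\in S_s}g_s(z),\qquad g_s(z)=\operatorname*{avg}_{z_0}\big[\eta_s(z_0,z)-\eta_s(z,z_0)\big].\tag{10}$$
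Here $z,z_0$ range over the nodes of $T$. We have $|g_s|\le4$ and $\sum_zg_s(z)=0$. In particular, (10) is always $O(n)$.

Suppose that $\theta\ge(\log n)^2/n$, and put $\theta'=\min(\theta,1)$. Apply Lemma 3 at time $\theta'$ to $Q_{\theta-\theta'}F$. This writes $g_s=E\,g_s^\omega$, where $g_s^\omega$ is formed from $h_\omega$. We may assume that $|J|\ge c\theta'n$.

Remove $\bar s,s_0,\bar s_0$ from $J$, and keep at most $(n-1)/2$ of the remaining slots. Then $g_s^\omega$ is determined by the root of $T$ and the links outside these slots. Apply Lemma 6, with a union bound over $s$ and the root. The variable
$$Z=\max_s\frac{\theta'^2}{|S_s|}\Big(\sum_{z\in S_s}g_s^\omega(z)\Big)^2$$
satisfies $\pi(e^{cZ})\le n^C$, so $\mu_t(Z)\le C\Lambda_t$. By the Cauchy–Schwarz inequality and Lemma 7, the $\mu_t$-mean of (10) is at most $C\Lambda_t^{1-\kappa/2}\log n/\theta'$ in absolute value. The same bound holds for its $\pi$-mean.

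Now fix $h$ and use
$$H_h\mathcal CF-\mathcal CQ_hF=\int_0^hH_{h-\theta}(\mathcal{LC}-\mathcal{CA})Q_\theta F\,d\theta.$$
Since $\Lambda_t$ is nonincreasing, Proposition 1 yields
$$|(\mu_{t+h}-\pi)(\mathcal CF)|\le C_\lambda e^{-2\lambda h}\mathsf w(t)+C_h\Lambda_t^{1-\kappa/2}(\log n)^2.\tag{11}$$

Every 1-Lipschitz function $f_0$ on $\mathsf T_n$ extends to an invariant $C$-Lipschitz function on configurations, namely
$$\sigma\mapsto\min_{T,\gamma}\{f_0(T)+C\,d(\sigma,\gamma\hat T)\},$$
where $\gamma$ ranges over relabellings. This is an extension by Lemma 1, because restoring the label of $v_0$ changes only $O(1)$ links, and $\gamma\hat T=\hat T'$ forces $T=T'$ in $\mathsf T_n$. Also $|\mathcal CF(T)-F(\hat T)|\le1$. So the right side of (11) bounds $\mathsf w(t+h)$ up to a constant factor.

By (8) and Young's inequality,
$$\mathsf w(t+h)\le C'_\lambda e^{-2\lambda h}\mathsf w(t)+(\log n)^{B'}$$
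for some $B'$. Lemma 1 gives $\mathsf w(0)\le3N$. Choose $\lambda$ close to $\varphi$ and then $h$ large. Iterate, and apply (8). $\square$

## 6. From small entropy to total variation

Fix $B\ge1$, and put $\Lambda=(\log n)^B$, $\delta=\Lambda^{-3}$ and $m_0=\lceil\delta N\rceil$. Let $g$ be an invariant function on trees with $\pi(g^2)=1$ and $e^{-\Lambda}\le g\le e^\Lambda$. Put $\Psi(a,b)=(a^2-b^2)\log(a/b)$. With $T,s,z$ uniform, define
$$\mathcal E=n^{-1}+N\,E\big(g(T)-g(T^{s,z})\big)^2,\qquad\mathcal D=n^{-1}+N\,E\,\Psi\big(g(T),g(T^{s,z})\big).$$
Then $\mathcal E\le\mathcal D$, and $\mathcal D-n^{-1}$ is the rate at which $H_t$ dissipates the entropy of $g^2$.

**Proposition 3.** *For such $g$, $\ {\rm Ent}_\pi(g^2)\le C_B\,\mathcal D\log\log n+C_B/\Lambda$.*

Events of probability at most $\exp(-n^c)$ will be discarded. Their contributions are absorbed by the terms $n^{-1}$, because of the bounds on $g$.

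### 6.1. The effect of one link

Open the slots of a uniform tree $T$ in a uniformly random order. In this section, $K_m$ is the pattern left when $m$ slots are open. Put
$$\gamma(K)=\pi(g\mid K),\qquad I_m=N\,E\big(\gamma(K_{m-1})-\gamma(K_m)\big)^2.$$
Let $q(K)$ be the largest conditional probability, given $K$, that one specified piece descends from another.

**Lemma 8.** *Let $s$ be the $m$th slot and $u=T(s)$. Let $u'$ be uniform among the $m$ possible children of $s$ given $K_m$, and let $\Phi$ be the corresponding map. Then:*

(i) *$q(K_m)\le n^{0.51}/m$, outside a discarded event;*

(ii) *$N\,E(g(T)-g(\Phi T))^2\le Cn^{0.36}\mathcal E$;*

(iii) *$I_m\le C(1+n^{0.87}/m)\,\mathcal E$.*

**Proof.** Put $\theta=m/N$, and assume that $T$ satisfies Lemma 2(ii) with $\epsilon=1/500$.

(i) By hypergeometric tail bounds, we may assume that every piece has height at most $n^\epsilon/\theta$. It then has at most $Cn^{3\epsilon}/\theta^2$ nodes, and we may assume that it has at most $Cn^{3\epsilon}/\theta$ open slots. Likewise, every ancestral line contains at most $2\theta n^{1/2+\epsilon}+n^\epsilon$ open slots.

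Reveal the ancestors of a piece one at a time, and let $D$ be their number. During the first $m/2$ steps, a given piece with $j$ open slots is reached with probability at most $2j/m$ per step. So it is an ancestor with probability at most $C(j+1)E[D+1\mid K_m]/m$. This proves (i) for $m\ge\sqrt n$. For smaller $m$ the claim is trivial.

(ii) We express each $\Phi$ through SPR moves and count the weight placed on each move. In $\mathcal E$, each triple $(T,s,z)$ has weight $\pi(T)/N$. We omit the constant factor $\pi(T)$.

In the expression to be bounded, a specified swap or root slide has weight at most $C/N$. It uses two moves, as in Lemma 1 or (2), and each of these determines it. These cases therefore contribute $C\mathcal E$.

By symmetry, only the other upward slides remain. Let $d$ be the distance from $u_0$ to $v$. The slots $s_1,s_2$ must be open and the path from $u_0$ to $v$ filled, so the slide has weight at most $C\theta e^{-\theta d}/N$. We bound the total in two ways.

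First use (1). Let $e(T,s)$ be the squared deviation of $g(T)$ from its mean over the $s$-class of $T$, so that $\sum_sE\,e(T,s)\le\mathcal E$. A move costs at most twice the sum of $e$ at its two ends.

Given one of the six pairs of a tree and a slot in (1), two further nodes determine the slide. One of them locates the other end of the path from $u_0$ to $v$. The sum of $e^{-\theta d}$ over its choices is at most $Cn^\epsilon\theta^{-2}$, by Lemma 2(ii). The other node, $u$ or $u'$, has at most $N$ choices. The total is thus at most $Cn^\epsilon\theta^{-1}\mathcal E$.

For the second bound, put $a=n^{0.85}$. If $|S_{s_1}|\le a$, each of these two nodes has at most $a$ choices. Such slides contribute at most $C\theta a^2\mathcal E/N\le C\theta n^{0.7}\mathcal E$.

If $|S_{s_1}|>a$, choose $z$ uniformly in $S_{s_1}$ and use the route
$$T\to T^{s_1,z}\to(\Phi T)^{s_1,z}\to\Phi T.$$
The middle step is a root slide, and all four trees have height at most $Cn^{1/2+\epsilon}$.

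A given first or last move is used by at most $C|S_{s_1}|n^{1/2+\epsilon}$ slides, each with weight at most $C\theta/(N|S_{s_1}|)$. A given middle step is used by at most $CNn^{1/2+\epsilon}$ pairs of a slide and a target, since it remains only to specify $s_1$ and the former position of its node, which now lies below $s_1$. Each such pair has weight at most $C\theta/(Na)$. The contribution is again at most $C\theta n^{0.7}\mathcal E$.

Since $\min(n^\epsilon/\theta,\theta n^{0.7})\le n^{0.36}$, part (ii) follows.

(iii) We have
$$\gamma(K_m+(s\to u))-\gamma(K_m+(s\to u'))=E[g(T)-g(\Phi T)\mid K_m,s,u,u'].$$
Swaps contribute $C\mathcal E$ to $I_m$. Upward slides have conditional probability at most $q(K_{m-1})$. By the Cauchy–Schwarz inequality, (i) and (ii), they contribute at most $C(n^{0.51}/m)n^{0.36}\mathcal E$. The inverse slides are symmetric. $\square$

### 6.2. Proof of Proposition 3

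*Step 1: smoothing.* Write $K_*=K_{m_0}$ and $\gamma_*=\gamma(K_*)$. Orthogonality of martingale increments and Lemma 8(iii) give
$$E(g(T)-\gamma_*)^2=N^{-1}\sum_{m\le m_0}I_m\le C\delta\mathcal E.$$
The function $y\log y$ is $C\Lambda$-Lipschitz on the range of $g^2$. So replacing $g^2$ by $\gamma_*^2$ lowers the entropy by at most $C\Lambda\sqrt{\delta\mathcal E}\le\mathcal E+C/\Lambda$.

For $m>m_0$, let $s$ be the $m$th slot. Conditionally on the order of the slots, put
$$a_m(u)=E[\gamma_*^2\mid K_m+(s\to u)].$$
The chain rule for entropy gives
$${\rm Ent}_\pi(g^2)\le\sum_{m>m_0}E\,{\rm Ent}_u(a_m)+\mathcal E+C/\Lambda.\tag{12}$$

*Step 2: the variance of $\sqrt{a_m}$.* We claim that
$$N\,E\,{\rm Var}_u\sqrt{a_m}\le C\mathcal E.\tag{13}$$
Apply $\Phi$ to $K_*$, and let $O$ be the set of slots that it changes. The pair $(K_*,\Phi K_*)$ is exchangeable, and the two patterns agree outside $O$. By the triangle inequality in $L^2$,
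$$E\,{\rm Var}_u\sqrt{a_m}\le E\big(\gamma_*-\gamma(\Phi K_*)\big)^2\le4E\big(\gamma_*-\gamma(K_*-O)\big)^2.$$
Given $K_*$, the set $O$ equals a specified singleton with probability at most $C/N$. It equals a specified pair or triple with probability at most $C/N^2$. Singletons and pairs thus contribute at most $C(I_{m_0+1}+I_{m_0+2})/N$.

Triples occur only along a descending path of $K_*$. Compare them with the next three slots to be opened, taken from the bottom up. This costs a factor $CN$, and restricts us to the event that each of the first two slots, once opened, lies in the same piece as the next.

As in Lemma 8(i), pieces of $K_*$ have at most $n^{0.01}$ nodes. Condition on two consecutive patterns among $K_{m_0},\dots,K_{m_0+3}$. Earlier slots are then uniform among the open slots, and later ones are uniform among the filled slots. The event therefore has conditional probability at most $(Cn^{0.01}/m_0)^2\le1/N$. So triples contribute at most $C\sum_{i=1}^3I_{m_0+i}/N$, and Lemma 8(iii) gives (13).

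*Step 3: a reference value.* Let $K^-=K_*-s$. Let $K'$ be obtained from $K^-$ by contracting $v$ as in Section 4.1, leaving $v$ isolated. Put
$$r=\tfrac12\big(\gamma(K^-)+\gamma(K')\big).$$
Choose $z$ uniformly among the roots of $K'$ other than $v$.

Given $K^-$ and $s$, the tree $T^{s,z}$ is uniform among the trees containing $K'$. To see this, note that those trees correspond bijectively to pairs consisting of such a root $z$ and a two-tree forest on the nodes other than $v$ that contains $K'$. The forest obtained by pruning $T$ is uniform. If $v$ is isolated in $K^-$, this follows from the same bijection. Otherwise $K^-$ fixes the position of $v$, and pruning is itself a bijection.

Given $T$ and $s$, each node other than the two roots of the forest is chosen as $z$ with probability at most $C/N$. Those two roots have probability at most $C/(\delta N)$, and this remains true given $K^-$ and $s$. Apply the Cauchy–Schwarz inequality to the two cases separately. We obtain
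$$N\,E(\gamma(K^-)-\gamma(K'))^2\le C\big(1+(\delta^2N)^{-1}\big)\mathcal E.$$
Together with Lemma 8(iii), this gives
$$N\,E(\gamma_*-r)^2\le C\mathcal E.\tag{14}$$

*Step 4: large ratios.* We may assume that $K'$ has at least $c\delta^3n$ isolated internal nodes. By invariance, all of them except possibly $u$ carry the same mass of $g$ as parents of $u$. Given $K^-$, the link $s\to u$ has probability $1/(m_0+1)$. If $z\notin S_s$, this link is also present in $T^{s,z}$. Hence, for some $A=C\delta^{-2}\ge1$,
$$E[g(T^{s,z});\,z\notin S_s\mid K_*,s]\le A\gamma(K').\tag{15}$$

Call $z$ *regular* if it lies outside $S_s$ and is not a root of the forest. Given $K_*$ and $s$, it is irregular with probability at most $q_0=Cn^{0.51}/m_0$, by Lemma 8(i).

In this step, let $\Phi$ correspond to $K^-,s,u$ and a uniform $u'$. Given $K_*$ and $s$, the mean of $g(\Phi T)$ is $\gamma(K^-)$. Put
$$\Delta=E[(g(T)-g(\Phi T))^2\mid K_*,s],\qquad\Theta=E[\Psi(g(T),g(T^{s,z}));\,z\text{ regular}\mid K_*,s].$$
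Then $N\,E\Delta\le Cn^{0.36}\mathcal E$ by Lemma 8(ii), and $N\,E\Theta\le C\mathcal D$ by Step 3.

Suppose that $R=\gamma_*/(8Ar)\ge e$. Split $\gamma_*=E[g(T)\mid K_*,s]$ into three parts.

* Irregular targets contribute at most $\gamma(K^-)+\sqrt{q_0\Delta}\le\gamma_*/4+\sqrt{q_0\Delta}$.
* Regular targets with $g(T)\le R\,g(T^{s,z})$ contribute at most $\gamma_*/4$, by (15).
* The remaining targets contribute at most $\sqrt{2\Theta/\log R}$.

Since $\log R\le2\Lambda$, it follows that $\gamma_*^2\log R\le C(\Lambda q_0\Delta+\Theta)$. Now $\Lambda q_0n^{0.36}\to0$. With $A'=8eA$ we conclude that
$$N\,E\Big[\gamma_*^2\log_+\frac{\gamma_*}{A'r}\Big]\le C\mathcal D.\tag{16}$$

*Step 5: conclusion.* Conditionally on the order, let $b(u)=E[r^2\mid K_m+(s\to u)]$, and let $\bar b$ be its mean over $u$. The value $r$ depends only on $K^-$ and $s$. The child $u$ is uniform on $m_0+1$ nodes given $K^-$, and on $m$ nodes given $K_m$. Hence $b(u)\le\bar b/\delta$.

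Take $A''=A'^2/\delta$ in the elementary inequality
$$a\log(a/\bar b)-a+\bar b\le C\log A''\,\big(\sqrt a-\sqrt{\bar b}\big)^2+a\log_+\frac a{A''\bar b}.$$
With $a=a_m(u)$, the mean of the left side is at least ${\rm Ent}_u(a_m)$. The square on the right has mean at most
$$4\,{\rm Var}_u\sqrt{a_m}+2E[(\gamma_*-r)^2\mid K_m].$$
The last term is at most $a_m\log_+(a_m/(A'^2b))$. By joint convexity, its expectation is at most twice the expectation in (16).

Thus (13), (14) and (16) give $N\,E\,{\rm Ent}_u(a_m)\le C\mathcal D\log\Lambda$. Substitute this in (12). $\square$

### 6.3. Proof of Theorem 1(i)

Let $\nu$ be any law on $\mathsf T_n$ with ${\rm KL}(\nu)\le(\log n)^{B-1}$. Truncate its density at $e^\Lambda$, add $1/n$, and normalize. This changes $\nu$ by $o(1)$ in total variation. The semigroup preserves the resulting bounds on the density, so Proposition 3 applies at all later times. By Gronwall's and Pinsker's inequalities,
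$$\|\nu H_{t_1}-\pi\|_{TV}\to0,\qquad t_1=(\log\log n)^3.\tag{17}$$

It remains to return to discrete time. Take $t$ as in Proposition 2. The measure $\mu_t$ is a mixture of the laws $\mathbf P^k(x,\cdot)$. The mixing distribution has Shannon entropy $O(\log n)$, and gives mass at least $1/2$ to $k\le k_0=\lceil N(t+2)\rceil$. The mean relative entropy of the components exceeds that of the mixture by at most this Shannon entropy. Since relative entropy decreases with $k$, ${\rm KL}(\mathbf P^{k_0}(x,\cdot))$ is at most a power of $\log n$.

Put $\mathcal E_0(g)=N\,E(g(T)-g(T^{s,z}))^2$. By convexity, one discrete step lowers the entropy of a density $g^2$ by at least the average conditional entropy within the $s$-classes. This is at least $\mathcal E_0(g)/2N$. So for some $k_1\in[k_0,k_0+N]$, the law $\nu=\mathbf P^{k_1}(x,\cdot)=g^2\pi$ has both ${\rm KL}(\nu)$ and $\mathcal E_0(g)$ bounded by a power of $\log n$.

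Let $X_i$ be the stationary chain. By reversibility,
$$\|\nu-\nu\mathbf P^i\|_{TV}\le\big(E(g(X_0)-g(X_i))^2\big)^{1/2}\le\big(i\,\mathcal E_0(g)/N\big)^{1/2},$$
which tends to zero for $i\le n^{0.6}$. A Poisson variable with mean $Nt_1$ lies within $n^{0.6}$ of $\lceil Nt_1\rceil$ with probability tending to one. Hence (17) also holds with $\mathbf P^{\lceil Nt_1\rceil}$ in place of $H_{t_1}$.

Finally, $k_1+\lceil Nt_1\rceil\le(1+2\epsilon)m_n$ for large $n$. All estimates are uniform in $x$, and $\epsilon$ is arbitrary. $\square$

## 7. Discussion

Theorem 1 shows that, to first order, no starting tree is better than another for this chain. It also identifies a statistic that detects the lack of convergence up to the cutoff time, namely the distances between pairs of leaves that were close at the start.

The theorem concerns the uniform target and the regrafting convention of Spade et al. (2014). It does not cover posterior distributions, or the nearest neighbor interchange chain of the same paper. We also do not determine the width of the cutoff window. Part (ii) bounds it by $O(n)$ on one side, and it is natural to ask whether the same bound holds on the other.
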